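# The Sample Cost of Local Causal Structure Learning with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie et al. (2024) showed that, even with latent variables, the marginal distribution of a target's Markov blanket determines the target's neighbors and the V-structures that end at it. Their guarantee assumes infinite samples. We show that with finite samples, locality can be exponentially expensive. We construct faithful models on $n$ variables with bounded degree, bounded alphabets and dependences of constant strength, whose entire partial ancestral graph can be learned globally from $O(\log n)$ samples. On these models, every estimator that sees only the target's blanket, of size $b$, needs $2^{\Omega(b)}=n^{\Omega(1)}$ samples to find the target's neighbors. The same bound holds for V-structures when the blanket is enlarged to any prescribed radius. A learner that may visit every blanket, and may see all but one variable in each sample, can still need $\Omega(n)$ samples. We also prove upper bounds. In particular, the worst-case number of blanket samples needed to find the neighbors is $2^{\Theta(\min\{b,\log n\})}$, even when the latent variables are arbitrary.

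## 1 Introduction

Local causal discovery seeks the direct causes and effects of one target $T$ without learning the whole graph. The MMB-by-MMB algorithm of Xie et al. (2024) does this under latent confounding. It learns a graph on the Markov blanket of $T$, keeps the edges and V-structures that involve $T$, and visits further blankets until a stop rule applies. Its justification is that the retained features agree with those found by global learning, provided that all independence tests are answered by an oracle.

One might expect this agreement to survive with finite samples, or even to favor the local method, which runs fewer tests on fewer variables. For graphs of bounded degree without latent variables, it does survive, because every blanket has bounded size. With latent variables, a sparse graph can have large blankets. Such a blanket always contains the required separating sets, but they may be far larger than those available outside it.

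We ask whether a better test, or an estimator that uses no tests, can avoid the resulting cost. Our contributions are as follows.

1. We prove exponential gaps between the sample complexities of local and global learning, for adjacencies (Theorem 1) and for V-structures (Theorem 2). The bounds hold for all estimators, even when the blanket and two candidate graphs are given.
2. We show that visiting more blankets does not close the gap. Withholding one distant variable can raise the cost from $O(\log n)$ to $\Omega(n)$ samples (Theorem 3).
3. We bound the cost from above (Theorem 4). The first two lower bounds are tight up to a constant in the exponent, and the third up to a logarithmic factor.

## 2 Related Works

**Local structure learning.** MB-by-MB (Wang et al., 2014) assumes causal sufficiency, and Xie et al. (2024) allow latent variables. Later work adds selection bias (Li et al., 2026) and cycles (arXiv:2612.36205). These works compare local and global learning under an independence oracle. A recent study of discovery from marginal tables (arXiv:2612.47709) constructs faithful laws with different skeletons and identical released marginals. There the obstacle persists with infinite data. In our examples, the blanket marginal always identifies the answer.

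**Global structure learning.** High-dimensional consistency is known for PC (Kalisch and Bühlmann, 2007) and for FCI and RFCI (Colombo et al., 2012). Our global upper bound is a routine discrete version of these results. Ghoshal and Honorio (2017) give sample lower bounds for Bayesian networks, and Gao et al. (2025) give optimal rates for poly-forests. Neither compares a blanket with the full data.

**Blanket learning and independence testing.** The unreliability of tests that condition on a whole blanket is a familiar concern (Aliferis et al., 2003; Peña et al., 2007). For unrestricted discrete distributions, conditional independence testing needs a number of samples exponential in the number of conditioning variables (Canonne et al., 2018). That bound does not imply ours. Our hard distributions must come from sparse, strongly faithful causal models, must defeat every use of the local data, and must be easy globally.

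**Borrowed tools.** The two-armed graph in Section 4 enlarges the standard D-SEP example (Claassen et al., 2013, Figure 4). Splitting a bit along a chain of masks is the usual randomized encoding of parity (see Applebaum et al., 2006). Combining dependences through products of distributions follows Geiger and Pearl (1993). Our covering bound uses Maurey's sampling method (Pisier, 1981).

To our knowledge, no finite-sample separation between blanket-based and global causal structure learning was previously known.

## 3 Preliminaries

### 3.1 Graph Terminology and Notations

**Ancestral graphs.** We use maximal ancestral graphs (MAGs), partial ancestral graphs (PAGs) and m-separation as in Richardson and Spirtes (2002) and Zhang (2008). There is no selection bias, so MAG edges are directed or bidirected. Vertices joined by $\leftrightarrow$ are *spouses*. A *district* is a connected component under bidirected edges, possibly a single vertex. The *canonical DAG* of a MAG replaces each bidirected edge by a latent root with two children. Marginalizing these latent roots returns the MAG.

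A path $\langle V,\dots,Q,C,W\rangle$ with at least three edges is *discriminating* for $C$ if $V,W$ are nonadjacent and every vertex strictly between $V$ and $C$ is a collider and a parent of $W$. We call $(V,C,W)$ a *critical triple* if it is an unshielded triple or arises from such a path. It is a collider or a non-collider according to the status of $C$ on the path.

**Markov blanket.** $\mathit{MMB}^+(V)$ is the union of those sets $\mathbf D\cup \mathit{Pa}(\mathbf D)$ that contain $V$, where $\mathbf D$ ranges over districts. The blanket is $\mathit{MMB}(V)=\mathit{MMB}^+(V)\setminus\{V\}$, and by its *size* we mean $|\mathit{MMB}^+(V)|$. *Balls* are defined by
$$\mathbf B_1(V)=\mathit{MMB}^+(V),\qquad \mathbf B_{r+1}(V)=\bigcup_{W\in\mathbf B_r(V)}\mathit{MMB}^+(W).$$

**Standard facts.**

- **F1** (Richardson and Spirtes, 2002). Take the subgraph on $\mathit{An}(\{V,W\}\cup\mathbf S)$ and turn $\mathbf D\cup\mathit{Pa}(\mathbf D)$ into a clique for each of its districts $\mathbf D$. Then $\mathbf S$ m-separates $V,W$ if and only if it separates them in this undirected graph.
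- **F2** (Zhang, 2008). For a critical triple $(V,C,W)$, a set that m-separates $V,W$ contains $C$ if and only if the triple is a non-collider. The FCI orientation rules recover the PAG from the skeleton, and they consult separating sets only to classify critical triples in this way.
- **F3** (Xie et al., 2024, Theorem 1). If $W\in\mathit{MMB}(V)$ is not adjacent to $V$, then a subset of $\mathit{MMB}(V)\setminus\{W\}$ m-separates them. Vertices outside $\mathit{MMB}^+(V)$ are m-separated from $V$ by the blanket itself.

**Notations.** $I(V;W\mid\mathbf S)$ is conditional mutual information in bits, always with $V,W\notin\mathbf S$. TV is total variation distance. Sums of bits are taken modulo 2.

### 3.2 Problem Definition

A *model* is an acyclic structural causal model with independent errors, $n$ observed variables $\mathbf O$ and latent variables $\mathbf L$. Its observed distribution is assumed faithful to its MAG.

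**Definition 1.** A model is *$\lambda$-strong* if $I(V;W\mid\mathbf S)\ge\lambda$ for $\mathbf S\subseteq\mathbf O$ in each of the following cases:

1. $V$ and $W$ are adjacent.
2. $(V,C,W)$ is a critical collider and $C\in\mathbf S$.
3. $(V,C,W)$ is a critical non-collider and $C\notin\mathbf S$.

It is *$s$-separable* if every nonadjacent pair is m-separated by at most $s$ variables.

Strength is a quantitative form of adjacency and orientation faithfulness (Ramsey et al., 2006; Uhler et al., 2013). We require it for conditioning sets of every size, so our lower bounds do not come from weak edges.

**Definition 2.** A model is *benign* if it is $\tfrac12$-strong and $4$-separable, its MAG has degree at most $4$, its DAG is the canonical DAG of that MAG, and every variable takes at most $2^{50}$ values.

We have not optimized the alphabet size.

**Learners.** A *view* is a subset of $\mathbf O$. A learner with a given family of views draws independent samples. Before each draw it chooses a view, possibly at random and depending on earlier data, and it sees only the variables in that view. Its computation is unrestricted.

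Two MAGs $\mathcal M^0,\mathcal M^1$ are *$N$-indistinguishable* from a family of views if every learner with at most $N$ samples names the wrong MAG with probability greater than $1/3$ on some benign model having one of the two MAGs.

**Goal.** We compare the number of samples needed from local views with the number needed from $\mathbf O$.

## 4 The Cost of Locality

**Basic idea.** A chain of confounded variables can split one bit into many shares. The blanket contains all the shares, so it contains a separating set. A variable outside the blanket holds the bit itself, so there is also a small separating set. We hide the dependence that distinguishes two graphs behind an unknown function of many blanket variables. An oracle knows this function. A local learner must estimate it, whereas a global learner can read its value from another variable.

### 4.1 Lower Bounds

We ask one question for each ingredient of MMB-by-MMB.

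- **Q1.** How many blanket samples are needed to decide *m-separation* from the target?
- **Q2.** How many are needed for *V-structures*, and does a larger neighborhood help?
- **Q3.** Can a different *stop rule*, which visits more blankets, remove the cost?

Throughout, the benchmark is Theorem 4(a): the whole PAG of any benign model can be learned from $O(\log n)$ samples of $\mathbf O$.

**Theorem 1 (M-separation).** *For every $b\ge7$ there are MAGs $\mathcal M^0,\mathcal M^1$ of degree $3$ on $n=O(2^b)$ variables, with all blankets of size at most $b$ and the same $\mathit{MMB}^+(T)$, such that:*

1. *The PAG of $\mathcal M^0$ contains $T\to Z_1$, while $T$ and $Z_1$ are nonadjacent in $\mathcal M^1$.*
2. *The two MAGs are $2^{b/2-3}$-indistinguishable from the view $\mathit{MMB}^+(T)$.*

Thus a blanket of logarithmic size can require $\Omega(\sqrt n)$ samples.

**Example 1 (graphs for Theorem 1).** Let $m=b-4$. The graph $\mathcal M^0$ has the edges
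$$T\to U_0\leftrightarrow U_1\leftrightarrow\cdots\leftrightarrow U_m,\qquad U_i\to A_i\to F_i\quad(0\le i\le m),$$
$$F_0\to F_1\to\cdots\to F_{m+1}\to Z_0\to Z_1\leftarrow T.$$
It also contains a lookup circuit of observed variables (Appendix A.1), with inputs $A_1,\dots,A_m$ and an output edge into $F_0$. Exchanging $Z_0$ and $Z_1$ gives $\mathcal M^1$. In both graphs,
$$\mathit{MMB}^+(T)=\{T,U_0,\dots,U_m,Z_0,Z_1\}.$$
In $\mathcal M^0$, the single variable $F_{m+1}$ separates $T$ from $Z_0$. A separator inside the blanket must contain every $U_i$.

Example 1 can be resolved by looking one step beyond the blanket. Our answer to Q2 rules out such a remedy in general.

**Theorem 2 (V-structures).** *For all $b\ge20$ and $r\ge1$ there are MAGs $\mathcal M^0,\mathcal M^1$ on $n=O(2^{b/4}+br)$ variables, with all blankets of size at most $b$, such that:*

1. *The unshielded triple $(T,Z_0,X)$ is a V-structure only in $\mathcal M^1$. The two PAGs contain $Z_0\to T$ and $Z_0\leftrightarrow T$, respectively.*
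2. *The two MAGs are $2^{b/8-4}$-indistinguishable from a view that contains $\mathbf B_r(T)$ in both.*

Taking $r=\lceil2^{b/4}/b\rceil$ gives a lower bound of $\Omega(\sqrt n)$ at radius $\Omega(n/\log n)$. With infinite data, radius $1$ suffices by F2 and F3.

**Example 2 (graphs for Theorem 2).** The *frame* with parameters $(m,r)$ consists of $T,X,R$ and two *arms*. For $1\le i\le m$, the first arm has the edges
$$T\leftrightarrow U_1\leftrightarrow\cdots\leftrightarrow U_m,\qquad U_i\to F_i,\qquad F_1\to\cdots\to F_m\to X,$$
$$R\to A_{1,0}\leftrightarrow A_{2,0}\leftrightarrow\cdots\leftrightarrow A_{m,0},\qquad A_{i,0}\to A_{i,1}\to\cdots\to A_{i,r}\to U_i.$$
We call $\{A_{i,0},\dots,A_{i,r}\}$ its $i$-th *row*. The second arm is a primed copy with $T$ and $X$ exchanged.

Let $m=\lfloor(b-8)/4\rfloor$. To form $\mathcal M^0$, add a lookup circuit from $A_{3,0},\dots,A_{m,0}$ into $A_{1,0}$, and a second one in the primed arm. Then add
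$$R\to Z_{-r}\to\cdots\to Z_0\to Z_1\to\cdots\to Z_{r+1},\qquad T\leftarrow Z_0\to X,\qquad T\leftrightarrow Z_1\leftrightarrow X.$$
Replacing every $Z_j$ by $Z_{1-j}$ gives $\mathcal M^1$.

For Q3, we let the learner choose a different region for every sample.

**Theorem 3 (Unlimited Exploration).** *For all $m\ge5$ and $r\ge1$ there are MAGs $\mathcal M^0,\mathcal M^1$ on $n=2m(2r+3)+5$ variables, with the same skeleton and the same blankets, such that:*

1. *The two PAGs contain $Y\to T$ and $Y\leftrightarrow T$, respectively.*
2. *There is a variable $R$ such that no ball $\mathbf B_r(V)$ contains both $T$ and $R$.*
3. *The two MAGs are $(m-4)$-indistinguishable from the views $\mathbf O\setminus\{T\}$ and $\mathbf O\setminus\{R\}$.*

Every ball of radius $r$ lies in one of these two views. For fixed $r$, any strategy for sampling such balls therefore needs $\Omega(n)$ samples. So does any method applied to a data table that lacks only the column $R$.

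**Example 3 (graphs for Theorem 3).** Take the frame with parameters $(m,2r)$ and add
$$X\leftrightarrow Y\leftarrow F'_m,\qquad U_m\leftrightarrow D\leftrightarrow U'_m.$$
Add $Y\to T$ in $\mathcal M^0$ and $Y\leftrightarrow T$ in $\mathcal M^1$. The vertex $D$ serves only to make the blankets agree.

**Remark 1.** MMB-by-MMB reuses one data table across blankets. However, once the true blanket is supplied, its first iteration uses only the columns in $\mathit{MMB}^+(T)$. In each example, the graphs differ in an edge at $T$ or in a V-structure ending at $T$, which this iteration is meant to identify. Below the stated sample sizes, that iteration therefore fails with probability above $1/3$ on some benign model, whichever independence test is used.

### 4.2 Upper Bounds

**Theorem 4 (Sufficient Sample Sizes).** *Fix $\Delta,q,s$ and $\lambda>0$. Consider $\lambda$-strong models whose MAG has degree at most $\Delta$ and whose observed variables take at most $q$ values. The latent variables are arbitrary. Each of the following can be achieved with probability at least $1-\delta$.*

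*(a) If the model is $s$-separable, its PAG is recovered from $O(\log(n/\delta))$ samples of $\mathbf O$, using $O(n^{s+2})$ tests.*

*(b) Given $\mathit{MMB}^+(T)$, of size $b$, the neighbors of $T$ are recovered from*
$$O\big(\min\{q^b,n^c\}+\log(1/\delta)\big)$$
*samples of $\mathit{MMB}^+(T)$, where $c$ depends only on $\Delta$. For each non-neighbor $W$, the learner also returns a set that correctly classifies, as in F2, every critical triple with endpoints $T$ and $W$.*

*(c) For benign models with known blankets, the PAG is recovered from $O(n\log n+\log(1/\delta))$ samples of any two views such that each $\mathit{MMB}^+(V)$ lies in one of them.*

The polynomial bound in (b) holds although districts may have linear size and latent variables may be continuous. The estimators in (b) and (c) need not be computationally efficient. Part (c) shows that Theorem 3 is tight up to a factor $O(\log n)$ for fixed $r$.

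**Corollary 1.** *Fix $\Delta\ge3$, $q\ge2^{50}$ and $0<\lambda\le\frac12$. Let $N^*(n,b)$ be the least number of samples of a given $\mathit{MMB}^+(T)$ that suffices to find the neighbors of $T$ with probability $2/3$, over all models of Theorem 4 with $n$ observed variables and $|\mathit{MMB}^+(T)|\le b$. For all sufficiently large $n$ and $b$,*
$$\log N^*(n,b)=\Theta\big(\min\{b,\log n\}\big).$$
*For models without latent variables, $N^*(n,b)=O(1)$.*

## 5 Conclusion and Further Work

Under latent confounding, a Markov blanket can identify a causal feature and still be an exponentially worse source of data about it than the full variable set. A local algorithm that aims to match global sample efficiency must be able to use distant variables jointly with the target, for instance as members of small separating sets.

Two questions remain. Our mechanisms are discrete and nearly deterministic, and we do not know whether the gaps persist for linear Gaussian models or when all conditional probabilities are bounded below by a constant. Also, Theorem 3 uses blankets of linear size. We leave open whether a bound exponential in $b$ holds when the learner receives a separate data set from every blanket.

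## A Proofs

### A.1 Common Tools

Call a nonadjacent pair *exceptional* if each member has a spouse that is a proper ancestor of the other.

**Lemma 1.** *In an ancestral graph, a nonadjacent pair $V,W$ that is not exceptional is m-separated by $\mathit{Pa}(V)$ or by $\mathit{Pa}(W)$.*

*Proof.* Suppose that $W$ has no child and no spouse in $\mathit{An}(V)$. By ancestrality it has none in $\mathit{An}(W)$ either. Within $\mathit{An}(\{V,W\})$, it is then a childless district of size one, so $\mathit{Pa}(W)$ separates the pair by F1.

The supposition holds if $V$ is an ancestor of $W$, and the reverse case is symmetric. If neither is an ancestor of the other, it can fail for both orders only when the pair is exceptional. ∎

**Lemma 2.** *Let $C_0,C_1,\dots,C_k,C_{k+1}=C_0$ be a cycle in a MAG. If $(C_{i-1},C_i,C_{i+1})$ is an unshielded non-collider for $1\le i\le k$, then the PAG contains $C_1\to C_0$.*

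*Proof.* Equivalent MAGs have the same unshielded non-colliders. An arrowhead at $C_1$ on the edge to $C_0$ would force $C_1\to C_2\to\cdots\to C_k\to C_0$, contradicting ancestrality. This is the argument behind rule R9 of Zhang (2008). ∎

**Layers.** A *layer* is a structural model on the canonical DAG in which each variable holds some bits, possibly none. It need not be faithful. A *stack* runs several layers independently and gives each variable the tuple of its bits. Conditional mutual information adds across layers. A stack is *strong* if it satisfies the inequalities of Definition 1 with $\lambda=1$. Each inequality therefore needs to be checked in only one layer.

**Lemma 3.** *For $\sigma\in\{0,1\}$, let $P^\sigma_\kappa$ be strong stacks on $\mathcal M^\sigma$, indexed by a key $\kappa$ from a finite set. Suppose that both MAGs are $4$-separable with degree at most $4$, and that every variable holds at most $50$ bits. Suppose also that, for a uniformly random key, the observations of any $N$-sample learner have TV at most $1/4$ between $\sigma=0$ and $\sigma=1$. Then the MAGs are $N$-indistinguishable.*

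*Proof.* The learner's average error is at least $3/8$, so its error is at least $3/8$ on some $P^\sigma_\kappa$.

On a DAG with fixed finite state spaces of size at least two, the unfaithful conditional probability tables have Lebesgue measure zero (Meek, 1995). Definition 1 involves finitely many continuous functions of these tables. Hence each $P^\sigma_\kappa$ is within TV $1/(100N)$ of a faithful $\frac12$-strong model on the same DAG, which is benign. Passing to that model changes the error probability by at most $1/100$, leaving it above $1/3$. ∎

**Pattern layers.** A *pattern* is a vertex set that forms an edge or an unshielded triple in at least one of $\mathcal M^0,\mathcal M^1$. In its layer on $\mathcal M^\sigma$, the only observed variables holding bits are its own vertices. They hold:

- one common fair bit, if they form an edge or an unshielded non-collider in $\mathcal M^\sigma$;
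- three uniform bits with sum zero, if they form an unshielded collider;
- independent fair bits otherwise.

These laws are realizable. Adjacent vertices share a bit by copying it along a directed edge or from their latent parent. A non-collider passes the bit to a child. A collider adds two bits that it obtains from its two sides.

A pattern layer gives conditional mutual information $1$ in every inequality of Definition 1 belonging to that edge or triple. Its law on a view is the same for both $\sigma$ if the pattern falls under the same case in both graphs, or if it meets the view in at most one vertex.

At degree $4$, a vertex lies in at most $4+6+12=22$ patterns per graph. Our other layers add at most six bits per variable, so $50$ bits suffice. Every variable will hold at least one bit, from the layer of an edge.

**Sharing.** Consider a path $E\to C_1\leftrightarrow\cdots\leftrightarrow C_k$, where the first edge may also be bidirected. Let $E$ hold a fair bit $\ell_1$ that is available to $C_1$. For $2\le i\le k$, let the latent parent of $C_{i-1}$ and $C_i$ supply a fair bit $\ell_i$, and put $\ell_{k+1}=0$. Give $C_i$ the *share* $\ell_i+\ell_{i+1}$.

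The shares are independent fair bits with sum $\ell_1$, and any proper subset of them is independent of $\ell_1$. We say that the bit of $E$ is *shared along* $C_1,\dots,C_k$.

**Lookup circuits.** One fixed wiring with $O(2^k)$ gates computes every $h:\{0,1\}^k\to\{0,1\}$. Compute the indicators of the $2^k$ inputs one coordinate at a time, multiply each by its table entry, and add the results in a binary tree. Only the gate functions depend on $h$.

With copy gates, the circuit has in-degree at most $2$ and degree at most $3$. It uses one edge from each input vertex and one output edge. We subdivide all its edges by further copy gates, so that it lies on no triangle.

### A.2 Proof of Theorem 1

The two graphs and their stacks differ by exchanging $Z_0$ and $Z_1$, so we verify their properties for $\mathcal M^0$.

**The graph.** It is acyclic, with degree $3$ and in-degree at most $2$. Only the $U_i$ have spouses, and none is a proper ancestor of another. So the graph is ancestral and has no exceptional pair. By Lemma 1 it is a $2$-separable MAG. It has no triangle, and hence no discriminating path.

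The blanket of $T$ has size $m+4=b$. Each $U_i$ has blanket size $m+3$, and all other blankets have size at most $7$. Lemma 2, applied to the cycle $Z_1,T,U_0,A_0,F_0,\dots,F_{m+1},Z_0,Z_1$, gives $T\to Z_1$ in the PAG.

**The stack.** Include all pattern layers except those of $\{T,Z_j\}$ and $\{U_0,T,Z_j\}$ for $j=0,1$. It remains to ensure that
$$I(E;Z_1\mid\mathbf S)\ge1\quad\text{for }E\in\{T,U_0\}\text{ and }T\notin\mathbf S.\tag{1}$$
For each of the two choices of $E$, add two layers.

*Parity layer.* Share a bit $e$ of $E$ along the vertices $U_i$ that follow it on the chain. Each corresponding $A_i$ copies its share, and $F_j$ holds the sum of the shares with index at most $j$. Thus $F_{m+1}$ holds $e$, which is copied to $Z_0$ and $Z_1$.

*Table layer.* For $1\le i\le m$, the vertices $U_i,A_i$ hold a fresh bit $w_i$. The circuit computes $h_E(w)$, which is copied to all $F_j$ and to $Z_0$. The vertex $T$ holds a fresh bit $e$, which $U_0$ copies if $E=U_0$. Finally, $Z_1$ holds $e+h_E(w)$.

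Suppose that $\mathbf S$ contains $Z_0$, contains some $F_j$, or meets $\{U_i,A_i\}$ for every $i\ge1$. In the table layer, its bits determine $h_E(w)$ and are independent of $e$. This gives (1).

Otherwise, for some $i\ge1$, no bit of $\mathbf S$ in the parity layer involves the $i$-th share. Its bits are then independent of $e$, which again gives (1). The stack is therefore strong for every key $(h_T,h_{U_0})$.

**Indistinguishability.** The patterns $\{Z_0,Z_1\}$, $\{T,Z_0,Z_1\}$ and $\{F_{m+1},Z_0,Z_1\}$ fall under the same case in both graphs. The other included patterns that contain a $Z_j$ are $\{F_{m+1},Z_j\}$ and $\{F_m,F_{m+1},Z_j\}$, and these meet the view in one vertex. Hence the pattern layers agree on the view. So do the parity layers.

Choose both functions uniformly at random. The probability that an input $w$ repeats within either table layer during $N$ samples is at most
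$$2\binom N2 2^{-m}\le N^22^{-m}.$$
Conditional on any inputs without repetition, the values $h_E(w)$ are independent fair bits. In each sample, the bits of $(Z_0,Z_1)$ are then uniform subject to having sum $e$, under either graph.

The TV is thus at most $N^22^{-m}$, which is at most $1/4$ for $N\le2^{m/2-1}=2^{b/2-3}$. Lemma 3 completes the proof. ∎

### A.3 Proof of Theorem 2

We first construct layers on the frame that will also serve for Theorem 3.

Let $j$ be the largest index with $F_j\in\mathbf S$, or $0$ if there is none. We say that $\mathbf S$ *reads $F$* if $U_i\in\mathbf S$ for all $i>j$. Reading $F'$ is defined likewise. We say that $\mathbf S$ *reads $R$* if $R\in\mathbf S$ or if $\mathbf S$ meets all $m$ rows of one arm.

**Lemma 4.** *The frame has three layers, each with at most one bit per variable, whose stack satisfies $I(T;X\mid\mathbf S)\ge1$ unless $\mathbf S$ reads all of $F$, $F'$ and $R$.*

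*Proof.* In the first layer, share a bit of $T$ along $U_1,\dots,U_m$. Let the $F_j$ hold partial sums, and let $X$ copy $F_m$. If $\mathbf S$ does not read $F$, some share occurs in none of its bits, so $I(T;X\mid\mathbf S)=1$. The second layer is symmetric and handles sets that do not read $F'$.

In the third layer, share a bit $\rho$ of $R$ along $A_{1,0},\dots,A_{m,0}$, and copy the share $\alpha_i$ along row $i$. Take fair latent bits $\ell_1,\dots,\ell_m$ on the chain $T\leftrightarrow U_1\leftrightarrow\cdots\leftrightarrow U_m$, and put $\ell_{m+1}=0$. Let $U_i$ hold
$$u_i=\ell_i+\ell_{i+1}+\alpha_i,\qquad\text{so that}\qquad \ell_1=\rho+\sum_i u_i.\tag{2}$$
Let $T$ hold $\ell_1$, and let the $F_j$ hold partial sums of $u$. Do the same in the second arm, with the same $\rho$ and independent latent bits.

The vectors $u,u'$ are uniform and independent of each other and of $(\rho,\alpha,\alpha')$. The vertices $T$ and $X$ hold $\rho+\sum u_i$ and $\rho+\sum u_i'$. If $\mathbf S$ reads $F$ and $F'$, it determines both sums. If it does not read $R$, its bits are functions of $u,u'$ and of proper subsets of the two sets of shares. They are therefore independent of $\rho$, and $I(T;X\mid\mathbf S)=1$. ∎

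We now prove the theorem. By symmetry, we verify the graph and the stack for $\mathcal M^0$.

**The graph.** It is acyclic, with degree at most $4$ and in-degree at most $2$. No bidirected edge joins a vertex to one of its ancestors. In particular, the circuit does not take the spouse $A_{2,0}$ of $A_{1,0}$ as an input.

A member of an exceptional pair has a spouse and also has a proper ancestor with a spouse. The candidates are $T$, $X$, $A_{1,0}$, the $U_i$, and the primed copies. For $A_{1,0}$ or $U_i$, all such ancestors are among the $A_{j,0}$. Its partner must then be a candidate of the form $A_{j',0}$, and hence must be $A_{1,0}$. Applying this argument to $A_{1,0}$ would make it its own partner. So only $\{T,X\}$ can be exceptional.

This pair is separated by $\{F_m,F'_m,R,Z_0\}$. Indeed, $Z_1\notin\mathit{An}(\{T,X\})$. After deleting the four vertices, each clique in F1 lies in one of three disjoint sets: $T$ with the first arm and its circuit, $X$ with the second arm and its circuit, or the $Z$-path. With Lemma 1, the graph is a $4$-separable MAG.

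A discriminating path $\langle V,\dots,Q,C,W\rangle$ requires a triangle with $Q\to W$ and an arrowhead at $Q$ from $C$. The only triangles are $\{Z_0,Z_1,T\}$ and $\{Z_0,Z_1,X\}$. Within them, only $Z_0$ has a child, and it receives no arrowhead. So there is no discriminating path.

The blanket of $T$ has size $4m+6$. The largest blankets are those of the $U_i$, of size at most $4m+8\le b$. Lemma 2 applied to
$$T,Z_0,\dots,Z_{-r},R,A'_{1,0},\dots,A'_{1,r},U'_1,F'_1,\dots,F'_m,T$$
gives $Z_0\to T$ in the PAG. The V-structures $(T,Z_1,X)$ and $(U_1,T,Z_1)$ give $Z_1\leftrightarrow T$. By symmetry, the PAG of $\mathcal M^1$ contains $Z_0\leftrightarrow T$.

**The stack.** Include the layers of Lemma 4 and all pattern layers except those of $\{T,Z_0,X\}$ and $\{T,Z_1,X\}$. It remains to ensure $I(T;X\mid\mathbf S)\ge1$ when $Z_0\notin\mathbf S$ or $Z_1\in\mathbf S$.

Add a layer in which $Z_0$ passes one fair bit to $Z_1$, $T$ and $X$. This handles sets containing neither $Z_0$ nor $Z_1$. By Lemma 4, the only remaining sets contain $Z_1$ and read $R$. For these, add the following *table layer*.

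- $R$ and all $Z_j$ with $j\le0$ hold a fair bit $\rho$.
- $T$ and $X$ hold fair bits $t$ and $x$, supplied by the latent parents they share with $Z_1$.
- All $Z_j$ with $j\ge1$ hold $\rho+t+x$.
- For $i\ge3$, row $i$ of the first arm holds a fresh bit $w_i$. The circuit computes $h(w)$, and row $1$ holds $\rho+h(w)$.
- The second arm does the same with $w'$ and $h'$.

A set that contains $Z_1$ and reads $R$ determines $\rho$, and hence $t+x$. Its bits are functions of $(\rho,w,w',t+x)$, which is independent of $t$. So $I(T;X\mid\mathbf S)=1$, and the stack is strong for every key $(h,h')$.

**Indistinguishability.** Let the view contain everything except $R$, $Z_{-r}$, $Z_{r+1}$ and the circuit gates. The blanket of $T$ meets each row only in its last vertex and meets the $Z$-path only in $Z_0,Z_1$. Each further ball advances one step along these paths. Hence the view contains $\mathbf B_r(T)$ in both graphs.

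The skeletons differ only in the edge from $R$ to an end of the $Z$-path. A pattern containing such an edge meets the view in at most one vertex. All other included patterns fall under the same case in both graphs: triples centered at $T$ or $X$ are colliders, included triples centered at a $Z_j$ are non-colliders, and the rest are unchanged. The frame layers and the common-bit layer also agree.

Choose $h,h'$ uniformly. Except with probability at most $N^22^{-(m-2)}$, neither $w$ nor $w'$ repeats in $N$ samples. In that event, the first rows hold fresh independent bits in the table layer. The two halves of the $Z$-path hold two bits that are uniform subject to having sum $t+x$. This law is the same under both graphs.

The TV is at most $1/4$ when $N\le2^{m/2-2}$. Since $m\ge(b-11)/4$, this includes $N\le2^{b/8-4}$. Lemma 3 applies. ∎

### A.4 Proof of Theorem 3

**The graphs.** Both graphs are ancestral, with degree at most $4$ and in-degree at most $2$. The candidates for an exceptional pair are $T,X,Y$ and the $U_i,U_i'$. A partner of $U_i$ would be some $A_{j,0}$, which is not a candidate, and likewise for $U_i'$. Since $Y$ is adjacent to $T$ and $X$, only $\{T,X\}$ remains.

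The vertex $D$ is not an ancestor of $T$ or $X$, and in $\mathcal M^1$ neither is $Y$. As in A.3, F1 shows that $\{F_m,F'_m,R,Y\}$ separates the pair in $\mathcal M^0$ and that $\{F_m,F'_m,R\}$ separates it in $\mathcal M^1$. So both graphs are $4$-separable MAGs.

In both graphs, $T,X,Y,D$ and all $U_i,U_i'$ form one district with the same outside parents. All blankets therefore agree. Reaching $R$ from $T$ takes $2r+2$ blanket steps, so no ball of radius $r$ contains both.

In $\mathcal M^0$, the V-structure $(F'_m,Y,X)$ and the unshielded non-collider $(X,Y,T)$ give $Y\to T$ in the PAG. In $\mathcal M^1$, the V-structures $(X,Y,T)$ and $(Y,T,U_1)$ give $Y\leftrightarrow T$.

The only triangle is $\{F'_m,Y,T\}$. It yields one discriminating path, $\langle X,Y,F'_m,T\rangle$ in $\mathcal M^0$, on which $F'_m$ is a non-collider.

**The stacks.** Include the layers of Lemma 4 and all pattern layers except that of $\{X,Y,T\}$. Add a layer in which $F'_m$ and $T$ hold a fair bit $g$, $X$ holds a fair bit $x$ supplied by the latent parent it shares with $Y$, and $Y$ holds $x+g$. This gives $I(T;X\mid\mathbf S)=1$ when $Y\in\mathbf S$ and $F'_m\notin\mathbf S$.

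All these layers have the same law on $\mathbf O$ in both graphs. The remaining inequalities, including the rest of those for the discriminating path, follow from
$$I(T;X\mid\mathbf S)\ge1\quad\text{for }Y\notin\mathbf S\text{ in }\mathcal M^0,\text{ and for }Y\in\mathbf S\text{ in }\mathcal M^1.\tag{3}$$
By Lemma 4, we may assume that $\mathbf S$ reads $F$ and $R$.

Add a *key layer*, with key $k,k'\in\{0,1\}^m$. Split a bit $\rho$ of $R$ into shares $\alpha_i$ as before, but let row $i$ hold the pair
$$(d_i,c_i),\qquad c_i=\alpha_i+k_id_i,$$
where $d_i$ is a fresh bit. The rows of the second arm do the same with $k'$. The mechanism of $U_i$ uses $k_i$ to recover $\alpha_i$ and outputs $u_i$ as in (2). The $F_j$ hold partial sums of $u$.

Let $x_1,x_2,y$ be further independent fair bits. The vertex $X$ holds $(x_1,x_2)$, the vertex $Y$ holds $(x_1,y)$, and $T$ holds
$$t=\begin{cases}\ell_1+x_1&\text{in }\mathcal M^0,\\ \ell_1+x_2+y&\text{in }\mathcal M^1.\end{cases}\tag{4}$$
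Both laws are realizable, with $x_1,x_2$ supplied by the latent parent of $X$ and $Y$. In $\mathcal M^0$, the vertex $T$ reads $x_1$ from its parent $Y$. In $\mathcal M^1$, the latent parent of $Y$ and $T$ supplies a fair bit $z$, and we set $y=x_2+z$ and $t=\ell_1+z$.

For a fixed key, a set that reads $F$ and $R$ determines $\ell_1$ by (2). In $\mathcal M^0$ with $Y\notin\mathbf S$, its bits are independent of $x_1$. In $\mathcal M^1$ with $Y\in\mathbf S$, they determine $y$ and are independent of $x_2$. In both cases (3) holds, so the stacks are strong.

**Indistinguishability.** Choose $k,k'$ uniformly and consider $N$ complete samples of the key layer. Given $(k,d,\rho)$, the vector $c$ is uniform subject to
$$\sum_i c_i=\rho+\langle k,d\rangle.$$
The $N$ sampled vectors $d$ are linearly independent except with probability at most $\sum_{j=0}^{N-1}2^{j-m}<2^{N-m}$. When they are independent, the $N$ values $\langle k,d\rangle$ are independent fair bits. The vectors $c$ are then uniform and independent of all sampled $d,\rho,u,x_1,x_2,y$ and of the second arm. The same argument applies to the second arm.

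Hence the data are within TV $2^{N-m+1}$ of $N$ independent samples from an *ideal law*. In that law, the row pairs and $\rho,u,x_1,x_2,y$ are independent and uniform, and $t$ is given by (4) with $\ell_1=\rho+\sum u_i$.

The two ideal laws agree when $T$ is omitted. They also agree when $R$ is omitted, because the unseen bit $\rho$ makes $t$ an independent fair bit. By induction on the draws, an adaptive learner's observations have the same distribution under the two ideal laws.

The actual TV is therefore at most $2^{N-m+2}$, which is at most $1/4$ for $N\le m-4$. Lemma 3 applies. ∎

### A.5 Proof of Theorem 4 and Corollary 1

We first show that sparse models have small covers, whatever their latent variables.

**Lemma 5.** *Fix $\Delta,q$ and $\varepsilon>0$. The observed distributions of models with MAG degree at most $\Delta$ and observed values in $\{1,\dots,q\}$ have an $\varepsilon$-cover in TV whose size has logarithm $O(n^c)$, where $c=2^{\Delta+1}+1$. For benign models, $O(n\log n)$ suffices.*

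*Proof.* For $V\in\mathbf O$, let $\mathit{Pa}^*(V)$ be the set of other observed variables that have a directed path to $V$ with latent interior. For a latent $W$, let $\mathbf C(W)$ be the set of observed variables reached from $W$ by such a path. For an observed $W$, put $\mathbf C(W)=\{W\}$.

No observed set blocks a collider-free path with latent interior. Hence the members of $\mathit{Pa}^*(V)$ are adjacent to $V$ in the MAG, and each $\mathbf C(W)$ is a clique.

For each nonempty $\mathbf C$, collect the errors of all $W$ with $\mathbf C(W)=\mathbf C$ into one group $\xi_{\mathbf C}$. The groups are independent. Each $\mathbf C$ has at most $\Delta+1$ members, and each $V$ lies in at most $2^\Delta$ of these sets. So there are at most $2^\Delta n$ groups.

Substituting the equations of the latent variables gives $V=\Phi_V(\mathit{Pa}^*(V))$, where the random function $\Phi_V$ is determined by $(\xi_{\mathbf C})_{\mathbf C\ni V}$. There are at most $q^{q^\Delta}$ possible functions $\Phi_V$, and together these functions determine $\mathbf O$.

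Fix $\mathbf C$. Draw $\nu$ independent copies of $\xi_{\mathbf C}$, and replace its law by the uniform law on the draws. For fixed values of the other groups, only $(\Phi_V)_{V\in\mathbf C}$ depends on $\xi_{\mathbf C}$. This tuple takes at most $K=q^{q^\Delta(\Delta+1)}$ values. By Cauchy–Schwarz, the expected TV between its true and empirical laws is at most $\sqrt{K/\nu}$. Averaging over the other groups shows that some choice of draws changes the law of $\mathbf O$ by at most $\sqrt{K/\nu}$.

Replace the groups one at a time, with $\nu=\lceil K(2^\Delta n/\varepsilon)^2\rceil$. The total change is at most $\varepsilon$. The resulting model is specified by the sets $\mathit{Pa}^*(V)$ and $\mathbf C$, which take $O(n\log n)$ bits, and by $n$ tables with at most $q^\Delta\nu^{2^\Delta}$ entries each. This is $O(n^c)$ bits in total.

A benign model has $O(n)$ variables, including latent ones, with bounded in-degrees and alphabets. There are $n^{O(n)}$ choices of DAG and $O(n)$ table entries. Round each conditional distribution to a grid of spacing $\Theta(\varepsilon/n)$. Coupling the variables in topological order bounds the resulting TV by $\varepsilon$. This gives the second bound. ∎

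*Proof of Theorem 4.* If two laws have TV at most $\varepsilon\le1-1/q$ and $V$ takes $q$ values, their conditional entropies of $V$ differ by at most $\varepsilon\log_2(q-1)+h_2(\varepsilon)$, whatever the finite conditioning alphabet (Alhejji and Smith, 2020). Here $h_2$ is binary entropy. Hence there is a constant $\varepsilon=\varepsilon(q,\lambda)$ such that an estimate within TV $\varepsilon$ gives $|\hat I-I|<\lambda/2$ for all pairs and conditioning sets among its variables.

Given such an estimate, accept $\mathbf S$ for the pair $V,W$ when $\hat I(V;W\mid\mathbf S)<\lambda/2$. Every true separating set is accepted. Every accepted set has $I<\lambda$. By Definition 1, the pair is then nonadjacent and the set classifies its critical triples correctly. It therefore suffices to search a collection of sets that contains a true separator whenever one exists.

(a) Search all sets of size at most $s$. By Hoeffding's inequality, the empirical law of at most $s+2$ variables has TV error above $\varepsilon$ with probability at most $2^{q^{s+2}}e^{-2N\varepsilon^2}$. A union bound over $O(n^{s+2})$ variable sets gives the sample size, and F2 gives the PAG.

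(b) By F3, it suffices to estimate the law of $\mathit{MMB}^+(T)$ within TV $\varepsilon$ and search its subsets. The empirical law achieves this with $O(q^b+\log(1/\delta))$ samples.

Alternatively, use minimum-distance estimation. Given $J$ candidate laws, one within TV $\varepsilon/4$ of the truth, it returns one within TV $\varepsilon$ from $O(\varepsilon^{-2}\log(J/\delta))$ samples, with probability $1-\delta$ (Devroye and Lugosi, 2001, Chapters 6–7). Taking the marginals of an $\varepsilon/4$-cover from Lemma 5 as candidates gives $O(n^c+\log(1/\delta))$ samples.

(c) Estimate the laws of both views using the cover for benign models. This estimates every blanket marginal. Apply the search in (b) at every vertex, and then use F2. ∎

*Proof of Corollary 1.* The upper bound is Theorem 4(b). For the lower bound, apply Theorem 1 with $b'=\min\{b,\lfloor\log_2n\rfloor-c_0\}$, where the constant $c_0$ ensures that the construction has at most $n$ variables. Pad it with isolated fair bits. This gives $N^*(n,b)>2^{b'/2-3}$.

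Without latent variables, every blanket has size at most $\Delta^2+1$, so Theorem 4(b) gives a constant bound. ∎
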